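# What Does Markov Subsampling with the Huber Criterion Estimate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber Markov subsampling (HMS) picks rows of a large data set with a Metropolis rule that favours small pilot residuals, and then refits on the accepted rows. We ask how far the refit moves from the pilot, and give the exact asymptotics. On $n$ rows the selection chain has spectral gap $(\pi^2+o(1))/\log^2n$. With $d$ covariates, symmetric noise and a diverging Huber parameter, the refit removes the fraction $1/(2\log(n/d))$ of the pilot's error and adds fresh noise. The constant $1/2$ does not depend on the noise law. Balancing the two effects gives a critical dimension: under Gaussian noise and $d=n^\alpha$, HMS beats uniform subsampling if $0<\alpha<1/2$ and loses if $\alpha>1/2$. Under centred but skewed noise, its error can be of order $1/\log n$ even when the pilot's error is polynomially small.

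## I. Introduction

When a regression data set is too large to fit repeatedly, one can fit a subsample instead. Many subsampling methods first compute a pilot estimate and then use its residuals to choose the rows. If the final fit is not reweighted to undo this choice, the pilot influences the quantity being estimated.

Gong, Dong, Chen, Dong and Li [1] proposed such a method, HMS, following a gradient-based predecessor [2]. A uniformly drawn row is accepted with probability equal to the current Huber loss divided by its own, capped at one. The error bounds in [1] follow the theory of adaptive Huber regression [3], [4]. They leave the spectral gap of the chain as a parameter, and they require the selected errors to be conditionally centred. The pilot does not appear in them.

Several earlier results bear on this procedure. He and Portnoy [5] showed that least squares, applied after deleting large residuals, inherits the rate of a slow initial estimator. There a fixed proportion of the data is kept, and the initial error is multiplied by a constant that depends on the noise law. Chains of accepted Metropolis moves were studied in [6], [7]. For independence samplers, Deligiannidis and Lee [7] bounded their gap below by the mean acceptance rate, which for HMS turns out to be of order $(\log n)/n$. Bertin [8] observed that in the closely related Barrat–Mézard model the mean energy change per jump vanishes at half the glass temperature. Eigenvalue corrections of order $1/\log^2n$ are classical for deterministic matrices such as $1/\max(i,j)$ [9], [10]. To our knowledge, neither the gap of HMS nor the limit of its estimator has been determined.

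Our starting point is that a loss which is quadratic at zero puts the sampler exactly at the driftless point noticed in [8]. The log absolute residual behaves like a symmetric random walk on an interval of length $\log n$. Almost all selected rows therefore lie very close to the pilot hyperplane. We prove the following.

- **The chain.** We find the limits of its leading eigenvalues and of the number of proposals per accepted move (Theorem 1).
- **The estimator.** We expand it around the pilot, with exact drift, bias and variance. The dimension may be within a polylogarithmic factor of the subsample size, and no moment of the noise is needed (Theorem 2).
- **The comparison with the pilot.** We compute the second-order change in squared error and the dimension at which it changes sign (Theorem 3 and Corollary 1).

Section II fixes notation and Section III describes the sampler. Section IV contains the theorems and their proofs, Section V gives examples, and Section VI lists open questions.

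## II. Notations and Preliminaries

### A. Notations

Write $\Lambda=\log n$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\preceq$ the semidefinite order. Constants $c,C>0$ do not depend on $n$. Limits of random variables are in probability, except that $\Rightarrow$ denotes convergence in law. "W.h.p." means with probability tending to one.

We use two standard facts from [11, Secs. 2.8, 4.2, 4.4]. First, if $Y_j$ are independent with bounded sub-exponential norms and $a_j\ge0$, then
$$\mathbb P\Big(\Big|\sum a_j(Y_j-\mathbb EY_j)\Big|>t\Big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\sum a_j^2},\frac t{\max a_j}\Big\}\Big).\tag{1}$$
Second, for $\epsilon<1/2$ the unit sphere of $\mathbb R^d$ has an $\epsilon$-net of size at most $(3/\epsilon)^d$. For $G\succeq0$, the maximum of $u^\top Gu$ over this net is at least $(1-2\epsilon)\|G\|$.

### B. Huber Regression

The data are $n$ independent copies of $(x,y)$, where $y=x^\top\beta^*+\varepsilon$, $x\in\mathbb R^d$, and $\varepsilon$ has density $f$. The Huber loss $\ell_\tau$ is defined by $\ell_\tau(0)=0$ and
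$$\ell_\tau'(r)=\psi_\tau(r)=\operatorname{sgn}(r)(|r|\wedge\tau).$$
We allow $\tau=\infty$. Our results involve the odd function
$$g(r)=\frac{\psi_\tau(r)}{16f(0)^2}\,\mathbb E\frac1{\ell_\tau(|r|\vee|\varepsilon|)}$$
through three constants:
$$b=\mathbb E\,g(\varepsilon),\qquad\kappa=-\int_{\mathbb R}gf',\qquad v=\mathbb E[g(\varepsilon)\psi_\tau(\varepsilon)].\tag{2}$$

## III. The Markov Subsampling Procedure

Fix a pilot $\beta_0$, a Huber parameter $\tau_n$, a burn-in $t_0$ and a subsample size $m$. Abbreviate $\ell=\ell_{\tau_n}$, $\psi=\psi_{\tau_n}$ and $w=1/\ell$. The procedure of [1] has three steps.

1. **Residuals.** Put $r_j=y_j-x_j^\top\beta_0$ and $R_j=|r_j|$.
2. **Sampling.** Start at a uniform row $Z_1$. From $Z_t=i$, draw uniform candidates $j\in\{1,\dots,n\}$ and accept each with probability $1\wedge\ell(R_i)/\ell(R_j)$. The first accepted candidate is $Z_{t+1}$.
3. **Refit.** Let $N_j$ count the visits to $j$ at times $t_0+1,\dots,t_0+m$. Return a minimizer $\hat\beta$ of $\sum_jN_j\ell(y_j-x_j^\top\beta)$.

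As in the Markov chain theory of [1], repeated rows are counted with multiplicity. We also treat *distinct HMS*, which uses $N_j\wedge1$ in step 3. Put
$$L=\begin{cases}\log(n/d)&\text{for HMS},\\ \log(n/m)&\text{for distinct HMS},\end{cases}\qquad m'=\frac{mL}{\Lambda}.$$

Label the rows so that $R_1<\dots<R_n$, and write $w_j=w(R_j)$. The chain is reversible, with kernel and invariant law
$$P(i,j)=\frac{w_i\wedge w_j}{D_i},\qquad \nu_i=\frac{D_i}{\sum_kD_k},\qquad\text{where } D_i=\sum_kw_i\wedge w_k.$$
The matrix $(w_i\wedge w_j)$ is a Brownian covariance, so the eigenvalues of $P$ satisfy $1=\lambda_0>\lambda_1\ge\dots\ge0$. Since $D_i\ge j(w_i\wedge w_j)$ and $\nu$ is decreasing,
$$P(i,j)\le1/j,\qquad\nu_j\le1/j.\tag{3}$$

## IV. Theoretical Assessments

**Assumption 1 (Design).** We have $\mathbb Exx^\top=I$. For a fixed $K$, $\operatorname{Var}\|x\|^2\le Kd$ and $\mathbb E\exp((u^\top x)^2/K^2)\le2$ for all unit vectors $u$.

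**Assumption 2 (Noise).** The error is independent of $x$. Its density $f$ is fixed and Lipschitz, with $f(0)>0$ and $f'\in L^2$.

**Assumption 3 (Pilot and tuning).** The pilot is independent of the $n$ rows, and $\delta=\beta_0-\beta^*$ satisfies $\|\delta\|\to0$. The deterministic sequence $\tau_n$ tends to $\tau\in(0,\infty]$. Also $t_0\ge\Lambda^4$ and $d\Lambda^6\le m\le n^{1-c_0}$ for some $c_0>0$.

Isotropy is only a normalization, because HMS is equivariant under linear changes of the covariates. An intercept is allowed. Assumption 2 covers Gaussian, Laplace, Student and centred log-normal noise. The pilot is independent if its rows are set aside; see also Remark 3. Note that $L\asymp\Lambda$ and $m'\asymp m$.

In the proofs we condition on the pilot. By passing to almost surely convergent subsequences, we may treat $\delta$ as deterministic.

### A. The Selection Chain

Let $r=\varepsilon-x^\top\delta$. Then $R=|r|$ has distribution function $F_n$ and density
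$$p_n(\rho)=\mathbb E[f(\rho+x^\top\delta)+f(-\rho+x^\top\delta)].$$
This converges uniformly and in $L^1$ to $p(\rho)=f(\rho)+f(-\rho)$. Given $R=\rho$, the law of $x$ has a density $\gamma_\rho$ with respect to its unconditional law, and
$$\gamma_\rho\le C/p_n(\rho),\qquad\|\gamma_\rho-1\|_{L^2}\le C\|\delta\|/p_n(\rho).\tag{4}$$

Define
$$q_n(\rho)=\frac{\mathbb E\,w(\rho\vee R)}{16f(0)^2}=\frac1{16f(0)^2}\int_\rho^\infty F_n(t)|w'(t)|\,dt.$$
Since $p_n$ is bounded and $w(\rho)\le2/(\rho\psi(\rho))$,
$$q_n\le C/\rho,\qquad q_n\psi\le C(1\wedge\rho^{-1}),\qquad q_n\psi^2\le C(\rho\wedge1).\tag{5}$$
Moreover, $q_n$ is bounded below on bounded sets, and $q_n\psi\to g$ pointwise and in $L^2(0,\infty)$. Near zero, $|w'(t)|=4/t^3$ and $F_n(t)\sim2f(0)t$. Splitting the integral at $\sqrt\rho$ therefore gives
$$q_n(\rho)F_n(\rho)\to1\quad\text{as }\rho\to0,\ n\to\infty.\tag{6}$$

**Lemma 1.** There is a tight sequence $A_n\ge1$, depending only on $R_1,\dots,R_n$, such that:

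(a) $j/(A_nn)\le R_j\wedge1\le A_nj/n$ for all $j$.

(b) $n\Lambda\nu_j/q_n(R_j)\le A_n$ for all $j$. This ratio tends to $1$ uniformly in $j\ge\Lambda$.

(c) $j\Lambda\nu_j\le A_n$ for all $j$, and $j\Lambda\nu_j\ge1/A_n$ for $j\le n/\Lambda$. This product tends to $1$ uniformly in $\Lambda\le j\le n/\Lambda$.

In addition, $\sum_jD_j=(1+o_P(1))\,16f(0)^2n^2\Lambda$.

*Proof.* The variables $U_j=F_n(R_j)$ have the joint law of $\Gamma_j/\Gamma_{n+1}$, where the $\Gamma_j$ are the arrival times of a unit Poisson process. By the strong law, $\max_j|\log(nU_j/j)|=O_P(1)$, and the maximum over $j\ge\Lambda$ tends to zero. Since $F_n(\rho)\asymp\rho\wedge1$, this gives (a).

Let $\hat F$ be the empirical distribution function of the $R_j$. Then $D_j=n\int_{R_j}^\infty\hat F|w'|$. On $[R_k,R_{k+1})$, the ratio $\hat F/F_n$ lies between $k/(nU_{k+1})$ and $k/(nU_k)$, where $U_{n+1}=1$. Hence
$$\frac{D_j}{16f(0)^2n^2},\qquad\frac{q_n(R_j)}n,\qquad\frac{q_n(R_j)F_n(R_j)}j$$
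agree up to factors whose logarithms are uniformly $O_P(1)$, and uniformly $o_P(1)$ for $j\ge\Lambda$.

The last numerator is bounded by (5). It tends to $1$ uniformly in $j\le n/\Lambda$ by (6). The sum over $j$ is therefore $(1+o_P(1))\Lambda$, since the ranges $j<\Lambda$ and $j>n/\Lambda$ contribute $O_P(\log\Lambda)$. Normalizing gives (b) and (c). ∎

The next identity uses the Helmert basis. It is a form of Liu's diagonalization of the independence sampler [12], with target and proposal interchanged.

**Lemma 2.** For $\phi\in\mathbb R^n$, put $\Phi_j=j^{-1}\sum_{i\le j}\phi_i$ and $\mathcal E(\phi)=\langle\phi,(I-P)\phi\rangle_\nu$. Then
$$\mathcal E(\phi)=\sum_{j\ge2}j(j-1)\nu_j(\Phi_j-\Phi_{j-1})^2,\qquad\|\phi-\Phi\|_\nu^2\le\mathcal E(\phi).$$

*Proof.* Let $e_j=\phi_j-\Phi_{j-1}=j(\Phi_j-\Phi_{j-1})$. The updating formula for a sample variance gives
$$\sum_{i<j}(\phi_i-\phi_j)^2=(j-1)e_j^2+\sum_{2\le k<j}(1-1/k)e_k^2.$$
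Multiply by $w_j/\sum_iD_i$ and sum over $j$. Since $D_k=kw_k+\sum_{j>k}w_j$, we obtain $\mathcal E(\phi)=\sum_{k\ge2}(1-1/k)\nu_ke_k^2$. Finally, $\phi_1=\Phi_1$ and $\phi_k-\Phi_k=(1-1/k)e_k$. ∎

**Theorem 1.** Under Assumptions 1–3:

(a) For every fixed $k\ge1$, $(1-\lambda_k)\log^2n\to\pi^2k^2$.

(b) Let $\mathcal C_n$ be the stationary mean number of proposals per accepted move, given the data. Then $\mathcal C_n(\log n)/n\Rightarrow\pi/(4Y^2)$, where $Y$ is standard normal.

*Proof.* (a) Put $\varrho_j=1/(j(j-1)\nu_j)$ and $z_j=\varrho_j^{-1/2}(\Phi_j-\Phi_{j-1})$. The vector $z\in\mathbb R^{n-1}$ parametrizes $\phi$ modulo constants, and $\|z\|^2=\mathcal E(\phi)$. So the map $z\mapsto\phi-\nu(\phi)\in L^2(\nu)$ has singular values $(1-\lambda_k)^{-1/2}$. By Lemma 2, it differs by at most $1$ in norm from the map $B:z\mapsto\Phi-\nu(\Phi)$.

Let $\Pi_j=\nu_1+\dots+\nu_j$. Embed $L^2(\nu)$ in $L^2[0,1]$ by identifying $j$ with $(\Pi_{j-1},\Pi_j]$. With $\chi_s=\mathbf 1_{(s,1]}-(1-s)$, we have
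$$BB^*=\sum_{j\ge2}\varrho_j\,\chi_{\Pi_{j-1}}\otimes\chi_{\Pi_{j-1}},\qquad\langle\chi_s,\chi_t\rangle=s\wedge t-st.$$
By Lemma 1(c), the terms $j<\Lambda$ have total norm $O_P(\Lambda\log\Lambda)$. Since $1-\Pi_{j-1}\le n\nu_j$, the terms $j>n/\Lambda$ have total norm $O(\Lambda)$. For the remaining terms, uniformly,
$$\varrho_j=(1+o_P(1))\frac\Lambda j,\qquad\Pi_{j-1}=\frac{\log j}\Lambda+o_P(1).$$
The map $s\mapsto\chi_s$ is norm continuous, so a Riemann sum gives $\Lambda^{-2}BB^*\to\int_0^1\chi_s\otimes\chi_s\,ds$ in operator norm. The nonzero eigenvalues of the limit are those of the Brownian bridge kernel $s\wedge t-st$, namely $(\pi k)^{-2}$. Weyl's inequalities now give (a).

(b) The acceptance probability at $i$ is $D_i/(nw_i)$, so $\mathcal C_n=n\sum w_j/\sum D_j$. Jointly for finitely many $j$, we have $w_j/(8f(0)^2n^2)\Rightarrow\Gamma_j^{-2}$. Lemma 1(a) gives $w_j\le CA_n^2n^2/j^2$ for all $j$. Hence $\mathcal C_n\Lambda/n\Rightarrow\frac12\sum_j\Gamma_j^{-2}$. The sum $\sum_j\Gamma_j^{-2}$ has Laplace transform
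$$\exp\Big(-\int_0^\infty(1-e^{-s/t^2})\,dt\Big)=e^{-\sqrt{\pi s}},$$
which is that of $\pi/(2Y^2)$. ∎

**Remark 1.** Neither limit depends on $f$, $\tau$ or the design. The general bound of [7, Lemma 3] reads $1-\lambda_1\ge1/\mathcal C_n$ here, and falls short by a factor of order $n/\log^3n$. The operation count in [1] charges $O(1)$ proposals per accepted move. Part (b) shows that the stationary mean for step 2, implemented as written, is of order $n/\log n$.

### B. Expansion of the Estimator

Let $\mathcal R$ be the $\sigma$-field generated by the $R_j$, and let $\mathcal G$ be generated by $\mathcal R$ and the path. The path depends on the data only through $\mathcal R$. Consequently, **given $\mathcal G$, the pairs $(x_j,r_j)$ are independent, each with the law of $(x,r)$ given $R=R_j$.**

Given $\mathcal R$ and $Z_1$, the law of $Z_{t_0+1}$ is within $\lambda_1^{t_0}\nu_{Z_1}^{-1/2}$ of $\nu$ in total variation. Lemma 1(b) gives $1/\nu_{Z_1}=O_P(n\Lambda)$, so this distance tends to zero by Theorem 1. We may therefore take the chain to be stationary.

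By (3), $N_j$ is then stochastically dominated by $\mathrm{Bin}(m,1/j)$, and
$$\mathbb E[N_j\mid\mathcal R]=m\nu_j,\qquad\mathbb E[N_j(N_j-1)\mid\mathcal R]\le m^2\nu_j/j.\tag{7}$$
For $\mathcal R$-measurable vectors $\phi_j$ of bounded norm, the spectral bound on autocovariances gives
$$\Big\|\frac1m\sum N_j\phi_j-\sum\nu_j\phi_j\Big\|=O_P(\Lambda/\sqrt m).\tag{8}$$

Put $a_j=N_j/m'$ for HMS and $a_j=(N_j\wedge1)/m'$ for distinct HMS. Let
$$\omega_j=m'La_j^2\psi(R_j)^2,\qquad k_1=\lfloor d/\Lambda^2\rfloor,\qquad k_0=\lceil d\Lambda^4\rceil.$$
Split the ranks into $I_1=[1,k_0]$, $I_2=(k_0,n/\Lambda]$ and $I_3=(n/\Lambda,n]$.

**Lemma 3.**

(a) On $\{A_n\le A\}$, we have $\mathbb E[La_j\mid\mathcal R]\le Aq_n(R_j)/n$ and $\mathbb E[\omega_j\mid\mathcal R]\le C_A/n$. Hence, uniformly over deterministic functions $h_n\ge0$,
$$L\sum a_jh_n(R_j)=O_P(\mathbb E[q_n(R)h_n(R)]),\qquad\sum\omega_jh_n(R_j)=O_P(\mathbb Eh_n(R)).$$

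(b) W.h.p., $\max_{j>k_0}a_j\le\bar a:=C/(d\Lambda^4)$. Also $\sum_{k_1<j\le k_0}a_j=O_P(\log\Lambda/\Lambda)$ and $c_n:=\sum_{I_2}a_j\to1$. Distinct HMS uses $(1+o_P(1))m'$ rows.

(c) Let $\phi_n$ be deterministic vector-valued functions with $q_n(R)\|\phi_n(R)\|$ uniformly integrable. Then $\|L\sum a_j\phi_n(R_j)-\mathbb E[q_n(R)\phi_n(R)]\|\to0$.

(d) $\sum\omega_j\to v$ and $\max\omega_j\to0$.

*Proof.* (a) The first bound follows from (7), Lemma 1(b) and $L/m'=\Lambda/m$. By (5) and Lemma 1, $\Lambda\nu_j\psi(R_j)^2\le C_Aj/n^2$. Thus (7) gives
$$\mathbb E\Big[\frac\Lambda mN_j(N_j-1)\psi(R_j)^2\Bigm|\mathcal R\Big]\le\frac{C_Am}{n^2}.\tag{9}$$
Writing $N_j^2=N_j+N_j(N_j-1)$ gives the second bound. The $O_P$ statements follow from Markov's inequality.

(b) Since $m/k_0\ge c\Lambda^2$, the binomial Chernoff bound and a union bound give $\max_{j>k_0}N_j\le2m/k_0$ w.h.p. By Lemma 1(c), a range of ranks whose endpoints have ratio $\Lambda^{O(1)}$ carries $a$-mass $O_P(\log\Lambda/\Lambda)$. For HMS, $c_n\to1$ follows from (8) and $\nu(I_2)=L/\Lambda+o_P(1)$.

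For distinct HMS, the ranks $j\le m/\Lambda$ carry $a$-mass $O(1/\Lambda)$. The ranks in $(m/\Lambda,m\Lambda]\cup I_3$ carry $o_P(1)$. The remaining ranks receive $(1+o_P(1))m'$ visits by (8). By (3) and (7), only $O_P(m/\Lambda)$ of these visits are repeats.

(c) By (a) and uniform integrability, we may assume that $\phi_n$ is supported in $[1/J,J]$ and that $q_n\|\phi_n\|\le J$, for a fixed $J\ge1$. Then $\phi_n$ is bounded, and only ranks $j\ge n/(A_nJ)$ contribute. Repeats contribute $O_P(\Lambda m/n)$ by (7), so it suffices to treat HMS. By (8) and Lemma 1(b), the sum is $n^{-1}\sum q_n(R_j)\phi_n(R_j)+o_P(1)$. Before relabelling, this is an average of bounded independent vectors.

(d) By (9), $\sum\omega_j=L\sum a_j\psi(R_j)^2+o_P(1)$. This tends to $v$ by (c) and (5). The rows with $R_j>J$ have total $\omega$-mass $O_P(\mathbb P(R>J))$. For the other rows, use $N_j^2\le1+2N_j(N_j-1)$ and (9) to get $\max\omega_j\le\Lambda J^2/m+o_P(1)$. ∎

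Let $\mu(\rho)=\mathbb E[\operatorname{sgn}(r)x\mid R=\rho]$ and $\zeta_j=\operatorname{sgn}(r_j)x_j-\mu(R_j)$. Decompose the score at the pilot as
$$S=\sum a_j\psi(r_j)x_j=\bar S+\xi,$$
$$\bar S=\sum a_j\psi(R_j)\mu(R_j),\qquad\xi=(m'L)^{-1/2}\sum\sqrt{\omega_j}\,\zeta_j.$$
Let $\xi_1$ be the part of $\xi$ coming from $I_1$.

**Lemma 4.**

(a) $L\bar S=b\,\mathbb Ex+o_P(1)$. Also $\|\xi\|^2=O_P(d/(m\Lambda))$ and $\|\xi_1\|^2=O_P(k_0d/(nm\Lambda))$.

(b) If $f$ is even, then $L\bar S=-\kappa\delta+o_P(\|\delta\|)$, and $\sqrt{m'L}\,u^\top\xi\Rightarrow N(0,v)$ for every sequence of unit vectors $u$. If also $d\to\infty$, then $m'L\|\xi\|^2/d\to v$.

*Proof.* We have
$$p_n(\rho)\mu(\rho)=\mathbb E\big[x\{f(\rho+x^\top\delta)-f(-\rho+x^\top\delta)\}\big].$$
Isotropy gives $\|\mathbb E[xY]\|^2\le\mathbb EY^2$ for every scalar $Y$. Also $\|f(\cdot+t)-f-tf'\|_{L^2}/|t|$ is bounded and tends to zero with $t$. Since $\mathbb E(x^\top\delta)^4\le C\|\delta\|^4$, we obtain, in $L^2(d\rho;\mathbb R^d)$,
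$$p_n\mu=\{f(\rho)-f(-\rho)\}\mathbb Ex+O(\|\delta\|),$$
$$p_n\mu=2f'\delta+o(\|\delta\|)\quad\text{if $f$ is even}.$$
Multiplying by $q_n\psi$, which tends to $g$ in $L^2$, gives the corresponding expansions in $L^1$. Their leading terms vanish almost everywhere on $\{p=0\}$, and $p_n\to p$ in $L^1$. This yields the uniform integrability required in Lemma 3(c), for $\phi_n=\psi\mu$ and $\phi_n=\psi\mu/\|\delta\|$ respectively. Both formulas for $\bar S$ follow.

The bound on $\xi$ follows from conditional independence and Lemma 3(a). For $\xi_1$, use $\sum_{I_1}\omega_j=O_P(k_0/n)$ and the fact that, by (4), $\gamma_{R_j}\le C$ on $I_1$ w.h.p.

Now let $f$ be even. Call row $j$ irregular if $p_n(R_j)<\|\delta\|^{1/2}$. By tightness of $R$, the probability that $p_n(R)<\|\delta\|^{1/2}$ tends to zero. Lemma 3(a) and Cauchy–Schwarz show that the irregular rows contribute $o_P(1)$ to $\sum\omega_j$ and to $\sqrt{m'L}\,u^\top\xi$, and $o_P(\sqrt d)$ to $\sqrt{m'L}\,\xi$.

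For the other rows, (4) and the Lipschitz property give $\operatorname{Cov}(\zeta_j\mid\mathcal G)=I+O(\|\delta\|^{1/2})$ in operator norm. Furthermore,
$$\sum\omega_j^2\,\mathbb E\big[(u^\top\zeta_j)^4+\|\zeta_j\|^4/d^2\bigm|\mathcal G\big]\le\max\omega_j\cdot O_P(1)\to0.$$
Lyapunov's theorem gives the normal limit. The same display shows that the diagonal part of $d^{-1}\|\sum\sqrt{\omega_j}\zeta_j\|^2$, summed over these rows, tends to $v$. The off-diagonal part is centred, with conditional variance $O_P(1/d)$. ∎

The objective $Q(\Delta)=\sum a_j\ell(r_j-x_j^\top\Delta)$ has gradient $M(\Delta)\Delta-S$, where
$$M(\Delta)=\sum a_j\theta_jx_jx_j^\top,\qquad\theta_j=\int_0^1\mathbf 1\{|r_j-sx_j^\top\Delta|\le\tau_n\}\,ds.$$
For HMS, the heavily repeated rows can make $H=\sum_{I_1}a_jx_jx_j^\top$ large in norm. The next lemma shows that they nevertheless have little effect on any given direction. Put $\eta_n=\|\delta\|+\log\Lambda/\Lambda$.

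**Lemma 5.**

(a) There is $\eta=O_P(\eta_n)$ such that, w.h.p., for all $\|\Delta\|\le\Lambda^{-1/2}$,
$$(c_n-\eta)I\preceq M(\Delta)\preceq(c_n+\eta)I+H.$$

(b) If $u$ is determined by $\mathcal G$ and $(x_j,r_j)_{j>k_0}$, then $u^\top\{I-(I+H)^{-1}\}u=O_P(\eta_n)\|u\|^2$.

*Proof.* W.h.p., all $j\le n/\Lambda$ satisfy $R_j\le\tau_n/2$ and $p_n(R_j)\ge f(0)$. Work conditionally on $\mathcal G$, on this event and on the events $c_n\le2$ and $\max_{j>k_0}a_j\le\bar a$.

(a) Let $G_k=\sum_{I_k}a_jx_jx_j^\top$, and let $T=C_1\log\Lambda$ with $C_1$ large. For $j\in I_2$ and a unit vector $u$, (4) shows that $(u^\top x_j)^2$ and $(u^\top x_j)^2\wedge T$ are uniformly sub-exponential, with means $1+O(\eta_n)$.

By (1), each of their $a$-weighted sums is within $1/\Lambda$ of its mean, except with probability $2e^{-cd\Lambda^2}$. A union bound over a $1/\Lambda$-net gives $\|G_2\|\le c_n+C\eta_n$. The square root of the truncated sum is $\|G_2\|^{1/2}$-Lipschitz in $u$, so that sum is at least $c_n-C\eta_n$ for every unit $u$.

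For $j\in I_2$ we have $\theta_j=1$ unless $|x_j^\top\Delta|>\tau_n/2$. The exceptional rows have $a$-mass at most $4\|G_2\|\|\Delta\|^2/\tau_n^2\le C/\Lambda$. Therefore
$$u^\top M(\Delta)u\ge\sum_{I_2}a_j\{(u^\top x_j)^2\wedge T\}-CT/\Lambda\ge c_n-C\eta_n.$$

For the upper bound it remains to control $G_3$. By (4),
$$\mathbb E[e^{(u^\top x_j)^2/K^2}\mid\mathcal G]\le e^{h_n(R_j)},\qquad h_n=\log(C/p_n)\ge0.$$
Since $a_j/\bar a\le1$, Jensen's inequality and independence give
$$\mathbb E\big[e^{u^\top G_3u/(K^2\bar a)}\bigm|\mathcal G\big]\le\exp\Big(\bar a^{-1}\sum_{I_3}a_jh_n(R_j)\Big).$$
Markov's inequality on a $1/4$-net yields $\|G_3\|\le C\sum_{I_3}a_jh_n(R_j)+C\bar a(d+\Lambda)$ w.h.p.

Also w.h.p., every row of $I_3$ has $R_j\ge\Lambda^{-2}$. Since $p_nh_n\le C\sqrt{p_n}$, Lemma 3(a) and (5) bound the last sum by
$$O_P\Big(\frac1L\int_{\Lambda^{-2}}^\infty\frac{\sqrt{p_n(\rho)}}\rho\,d\rho\Big)=O_P\Big(\frac{\log\Lambda}\Lambda\Big).$$

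(b) Condition also on the rows beyond $k_0$. Let $\mathcal V_j$ be the span of $x_1,\dots,x_{j-1}$. For $j\le k_1$, Chebyshev's inequality and (4) give $\|x_j\|^2\ge d/2$, except with probability $C/d$. A union bound over an orthonormal basis shows that the squared projection of $x_j$ on $\mathcal V_j$ is at most $d/4$, except with probability $Ck_1e^{-c\Lambda^2}$. So w.h.p. $\operatorname{dist}(x_j,\mathcal V_j)^2\ge d/4$ for all $j\le k_1$.

Put $W_j=I+\sum_{i<j}a_ix_ix_i^\top$. The Sherman–Morrison formula gives
$$u^\top\{I-(I+H)^{-1}\}u=\sum_{j\le k_0}\frac{a_j}{1+a_jx_j^\top W_j^{-1}x_j}\,(x_j^\top W_j^{-1}u)^2.$$
Each squared factor has conditional mean at most $C\|u\|^2$. Each fraction is at most $a_j$. For $j\le k_1$ it is also at most $4/d$, because $x_j^\top W_j^{-1}x_j\ge\operatorname{dist}(x_j,\mathcal V_j)^2$. The sum is thus $O_P(k_1/d+\sum_{k_1<j\le k_0}a_j)\|u\|^2$, and Lemma 3(b) applies. ∎

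**Proposition 1.** Let $\hat\Delta=\hat\beta-\beta_0$ and $s_n=\|\bar S\|+\sqrt{d/(m\Lambda)}$. Then
$$\hat\Delta=S+o_P(s_n),\qquad\delta^\top\hat\Delta=(1+o_P(1))\,\delta^\top S+O_P(\eta_n\|\delta\|s_n).$$

*Proof.* Lemma 4 gives $\|S\|=O_P(s_n)=O_P(1/\Lambda)$. By Lemma 5(a), $\nabla Q$ points strictly outward on the sphere $\|\Delta\|=\Lambda^{-1/2}$ w.h.p. By convexity every minimizer lies inside it. Hence $\hat\Delta=M^{-1}S$ with $M=M(\hat\Delta)$.

Put $V=I-(c_n-\eta)M^{-1}$, so that $0\preceq V\preceq I$. W.h.p. $c_n+\eta\ge1/2$, and then $M\preceq(c_n+\eta)(I+2H)$. It follows that
$$V\preceq4\eta I+2\{I-(I+H)^{-1}\}.$$
Apply Lemma 5(b) to $u=\delta$ and to $u=S-\xi_1$. With the bound on $\xi_1$ from Lemma 4, this gives
$$\delta^\top V\delta=O_P(\eta_n\|\delta\|^2),\qquad S^\top VS=O_P(\eta_ns_n^2).$$
Now $(c_n-\eta)\hat\Delta=S-VS$. Both claims follow from $\|VS\|^2\le S^\top VS$ and $(\delta^\top VS)^2\le(\delta^\top V\delta)(S^\top VS)$. ∎

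**Theorem 2.** Under Assumptions 1–3, both versions of HMS satisfy the following, with remainders in Euclidean norm.

(a) $\hat\beta=\beta_0+(b/L)\,\mathbb Ex+o_P(1/L)$.

(b) If $f$ is even, then
$$\hat\beta-\beta^*=\Big(1-\frac\kappa L\Big)(\beta_0-\beta^*)+\xi+o_P\Big(\frac{\|\delta\|}L+\sqrt{\frac d{mL}}\Big),$$
where $\|\xi\|^2=O_P(d/(mL))$ and $\sqrt{m'L}\,u^\top\xi\Rightarrow N(0,v)$ for unit vectors $u$.

(c) If $\tau=\infty$, then for every $f$ satisfying Assumption 2,
$$\kappa=\frac12,\qquad v=\frac{\mathbb E[1\wedge(\varepsilon/\varepsilon')^2]}{8f(0)^2},$$
where $\varepsilon'$ is an independent copy of $\varepsilon$.

*Proof.* Parts (a) and (b) combine Proposition 1 with Lemma 4. The formula for $v$ is (2) with $\ell_\infty(r)=r^2/2$.

For $\kappa$, let $F$ be the distribution function of $|\varepsilon|$. For $\rho>0$ we have $g(\rho)=p(0)^{-2}\rho\int_\rho^\infty F(t)t^{-3}dt$, and $\kappa=-\int_0^\infty gp'$. Fubini's theorem applies because $g,p'\in L^2$. Since $-\int_0^t\rho p'(\rho)\,d\rho=F(t)-tp(t)$,
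$$\kappa=\frac1{p(0)^2}\int_0^\infty\frac{F(t)\{F(t)-tp(t)\}}{t^3}\,dt=-\frac1{2p(0)^2}\Big[\frac{F(t)^2}{t^2}\Big]_0^\infty=\frac12.\qquad∎$$

**Remark 2.** Under symmetric noise, $\|\hat\beta-\beta_0\|=o_P(\|\delta\|)$ whenever $mL\|\delta\|^2/d\to\infty$. Thus HMS is first-order equivalent to its pilot, even when the pilot has the parametric rate $\sqrt{d/m}$. In contrast with [5], the fraction of the initial error that is removed tends to zero, and for $\tau=\infty$ it does not depend on the noise law. If the first covariate is an intercept, then $\mathbb Ex=(1,0,\dots,0)^\top$, so the bias in (a) falls on the intercept.

### C. Comparison with the Pilot

For a pilot with the parametric rate, the contraction and the noise $\xi$ change the squared error by amounts of the same order.

**Theorem 3.** Let Assumptions 1–3 hold with $f$ even. Suppose that $d/\log n\to\infty$, $\|\delta\|^2\log n\to0$ and $m'\|\delta\|^2/d\to\sigma_0^2\in(0,\infty]$. Then
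$$\frac{\|\hat\beta-\beta^*\|^2}{\|\beta_0-\beta^*\|^2}=1-\frac{2\kappa-v/\sigma_0^2+o_P(1)}L.$$

*Proof.* Here $s_n=O_P(\|\delta\|/\sqrt L)$ and $\eta_n=o(L^{-1/2})$. By Lemma 4 and $d/L\to\infty$,
$$\delta^\top\xi=O_P(\|\delta\|/\sqrt{mL})=o_P(\|\delta\|^2/L).$$
The second part of Proposition 1 therefore gives $\delta^\top\hat\Delta=-(\kappa+o_P(1))\|\delta\|^2/L$. The first part gives $\hat\Delta=\xi+o_P(\|\delta\|/\sqrt L)$. By Lemma 4(b), $\|\hat\Delta\|^2=(v/\sigma_0^2+o_P(1))\|\delta\|^2/L$. Now expand $\|\delta+\hat\Delta\|^2$. ∎

**Corollary 1 (Critical dimension).** Let Assumptions 1–3 hold, with $f$ even, $\sigma^2=\mathbb E\varepsilon^2<\infty$ and $\kappa>0$. Suppose that $d/\log n\to\infty$ and $\log d/\log n\to\alpha$. As in [1], let the pilot be least squares on a uniform subsample of size $m$. Put
$$\alpha^*=1-\frac v{2\kappa\sigma^2}.$$
Then, w.h.p., HMS has smaller error than the pilot if $\alpha<\alpha^*$, and larger error if $\alpha>\alpha^*$.

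*Proof.* The pilot's sample second-moment matrix tends to $I$ in operator norm, by (1) and a net argument. Expand $(md)^{-1}\|\sum\varepsilon_ix_i\|^2$, where the sum runs over the pilot rows. The diagonal part tends to $\sigma^2$, because $\operatorname{Var}(\|x\|^2/d)\to0$. The off-diagonal part is centred, with variance at most $2\sigma^4/d$. Hence $m\|\delta\|^2/d\to\sigma^2$. Since $m'/m\to1-\alpha$, Theorem 3 applies with $\sigma_0^2=(1-\alpha)\sigma^2$. ∎

The threshold arises because repeated rows count towards the budget $m$. If distinct HMS is instead given a pilot of size $\lfloor m'\rfloor$, matching the number of rows that it keeps, then $\sigma_0^2=\sigma^2$. It then improves on that pilot for every $\alpha<1$, provided $\alpha^*>0$.

## V. Examples

### A. Gaussian and Other Unimodal Noise

Let $\tau=\infty$, so that $\alpha^*=1-v/\sigma^2$. For Gaussian noise, $|\varepsilon/\varepsilon'|$ is the tangent of a uniform angle. The expectation in Theorem 2(c) is then $2/\pi$, and $v=\sigma^2/2$. In the setting of Corollary 1,
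$$\frac{\|\hat\beta-\beta^*\|^2}{\|\beta_0-\beta^*\|^2}=1-\frac{1-2\alpha+o_P(1)}{2(1-\alpha)^2\log n}.$$
The critical dimension is therefore $n^{1/2+o(1)}$. For finite $\tau$, the identity $f'(r)=-rf(r)/\sigma^2$ gives $\kappa\sigma^2=\mathbb E[g(\varepsilon)\varepsilon]>v$, so $1/2<\alpha^*<1$.

For Laplace noise and $\tau=\infty$, the ratio $|\varepsilon|/(|\varepsilon|+|\varepsilon'|)$ is uniform. The expectation is $2-2\log2$, and $\alpha^*=(1+\log2)/2\approx0.85$.

More generally, $\alpha^*>0$ for every symmetric unimodal $f$ of finite variance when $\tau=\infty$. Indeed, given $\varepsilon'$ and the event $|\varepsilon|<|\varepsilon'|$, the ratio $|\varepsilon/\varepsilon'|$ has a nonincreasing density on $[0,1]$. Its second moment is at most $1/3$, so
$$v\le\frac{1/2+1/6}{8f(0)^2}=\frac1{12f(0)^2}<\sigma^2.$$
The last step holds because the uniform law uniquely minimizes the variance among centred densities bounded by $f(0)$. Both inequalities become tight along trapezoidal densities approaching the uniform law.

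### B. Heavy-Tailed Noise

Take $x=1$ and Student noise with $k\in(1,2)$ degrees of freedom. Let the pilot be the mean of $m$ rows. Then $m^{1-1/k}\delta$ has a nondegenerate stable limit. By Remark 2, $m^{1-1/k}(\hat\beta-\beta^*)$ has the same limit for every $\tau$. With $\tau$ fixed, Huber regression on a uniform subsample has the polynomially smaller error $O_P(m^{-1/2})$.

### C. Skewed Noise

Take $x=1$ and $\tau_n\to\infty$. Let $f_0$ be the standard normal density and $g$ its associated function. Since $g$ is bounded and nonzero, it is not linear. So there is a smooth, odd, compactly supported function $e$ with
$$|e|\le f_0,\qquad\int re(r)\,dr=0,\qquad\int ge\ne0.$$
The density $f=f_0+e$ is centred and sub-Gaussian. It has the same value at zero as $f_0$ and the same law of $|\varepsilon|$, hence the same $g$. Therefore $b=\int ge\ne0$.

Let $m=\lfloor n^{1/3}\rfloor$. The pilot mean has error $O_P(n^{-1/6})$, whereas Theorem 2(a) gives
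$$(\log n)(\hat\beta-\beta^*)\to b\ne0.$$
With the gap from Theorem 1, the bound of [1, Theorem 1] would be of order $n^{-1/6}\log^2n$. Its centring hypothesis on the selected errors thus cannot be replaced by centring of the errors in the data.

**Remark 3.** In Examples B and C, the pilot rows need not be set aside if $m(m+t_0)\log n=o(n)$. A pilot row has a residual $r$ with bounded density. By (3), the chance of moving to that row in one step is at most $1/(1+\#\{j:R_j\le|r|\})$. Given the pilot rows, and for small $\delta$, this has mean at most $1\wedge C/(n(|r|\wedge1))$. Averaging over $r$ gives $O(\log n/n)$. So w.h.p. the chain never visits a pilot row, and it can be coupled with the chain analysed above.

## VI. Discussion and Future Research

HMS acts as one small stochastic step from its pilot, with step size of order $1/\log n$. The step gives a second-order gain under symmetric unimodal noise in sufficiently low dimension. It does not repair a pilot that converges slowly, and under skewed noise it can spoil an accurate one.

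These results are asymptotic on a logarithmic scale, and we have not tested their accuracy at finite sample sizes. They do not cover a data-driven $\tau_n$, or $d$ proportional to $m$, both of which occur in the experiments of [1]. The rule of [2] is also open. It scores rows by their gradients, so the selection depends on the covariates as well as on the residuals.
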